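# The collapse of the Forward Search at a fold: cube root asymptotics for data with unsuspected structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Forward Search is meant to reveal clusters and other departures from a model, but its distribution theory has been derived for data without them. We analyse the regression and multivariate searches for i.i.d. data with a smooth positive density and bounded regressors, without assuming that the model is correct. A search attracted to a stable fixed point of the population step follows that point as the subset grows. If the point disappears in a non-degenerate fold at the fraction $\psi_*$, the subset collapses at step $n\psi_*+n^{1/2}Z_n+n^{1/3}\tau_n$. Here $Z_n$ is asymptotically normal, and $\tau_n$ converges to the explosion time of a Riccati equation in a Brownian environment. The same equation gives the limits of the estimator, the test statistic and the number of interchanges. In the location model this describes the search, on any compact range of fractions in $(0,1)$, for an open dense set of densities. Under a further condition on the start, the search leaves the fold with a uniformly distributed phase, which can make its destination random.

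**Keywords:** Cube root asymptotics, empirical processes, Forward Search, interchange, least trimmed squares, saddle-node bifurcation.

**JEL Classification:** C2

## 1 Introduction

The Forward Search of Hadi (1992), Hadi and Simonoff (1993) and Atkinson and Riani (2000) fits a model to subsets of growing size. Its purpose, surveyed by Atkinson, Riani and Cerioli (2010), is to find structure that the model has missed. Such structure often shows in a sudden event: after a long quiet period many observations are exchanged within a few steps, and the estimator jumps. We call this a *collapse*, and derive its asymptotic theory.

Johansen and Nielsen (2010), henceforth JN, analysed one step of the search. Their Potential Theorems 3.1 and 3.4 ask whether the estimators of the full algorithm have probability limits, and whether the test statistic is asymptotically normal. Johansen and Nielsen (2016) proved such results for regressions with symmetric unimodal errors, and left data with outliers for future work. Cerioli, Farcomeni and Riani (2014, 2019) obtained consistency at the normal model and breakdown properties.

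Limit results away from the model are available for global optimizers. Cator and Lopuhaä (2012) treat the minimum covariance determinant (MCD) estimator at general distributions, and Li and Jin (2026) locate the peak of its radius under small point contamination. The search follows a local optimum, however, and collapses when this ceases to exist. We know of no earlier limit theory for that event.

We consider i.i.d. data with a smooth positive density, bounded regressors, and subset sizes proportional to $n$. The main result is Theorem 4.1. If the local optimum ends in a non-degenerate fold, the collapse takes place in a window of order $n^{1/3}$ steps, in which the rescaled search solves
$$\dot X(t)=at+bX(t)^2+\kappa W\{X(t)\}. \tag{1.1}$$
The Brownian motion $W$ is indexed by the position of the search, not by time. The equation is the same for regression and multivariate data of any fixed dimension, and the constants are explicit. Theorem 4.2 gives the law of the exit from the fold, under an additional condition on the start. Theorem 5.1 shows that, for generic densities in the location model, stable stretches and folds are all that occurs.

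Several ingredients have precedents. With $\kappa=0$, (1.1) is the classical equation for slow passage through a fold; see Haberman (1979), and Berglund and Gentz (2006) for noise that is white in time. Motion in a Brownian force field with a linear restoring force is the model of Alessandro, Beatrice, Bertotti and Montorsi (1990). The local empirical process is of the type in Kim and Pollard (1990). A Gaussian term followed by a cube root correction appears for a random graph algorithm in Dembo and Montanari (2008). Breban, Nusse and Ott (2003) describe how the destination of a map swept through a fold can be indeterminate.

The algorithm is described in §2. Stable fixed points are treated in §3 and folds in §4. The location model and two examples follow in §5, and some comments in §6. The main proofs are in the Appendix.

## 2 The algorithm

The observations $z_1,\dots,z_n$ are i.i.d. and are ordered by a loss $\ell(z,\theta)$. In the *regression case* $z=(y,x)$, $\theta=\beta$ and $\ell=(y-x'\beta)^2/2$. The location model has $x=1$. In the *multivariate case* $\theta=(\mu,\Omega)$, with $\Omega$ positive definite, and
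$$\ell=\{(z-\mu)'\Omega^{-1}(z-\mu)+\log\det\Omega\}/2 .$$
We write $\mathbb G_nq=n^{-1/2}\sum_{i=1}^n\{q(z_i)-\mathsf Eq\}$.

**Assumption A** *In the regression case $x$ has compact support and $\mathsf Exx'$ is positive definite. Given $x$, the response has a density $\mathsf f(y|x)>0$ which, with all its $y$-derivatives, is continuous in $(y,x)$. In the multivariate case $z$ has a positive, infinitely differentiable density.*

This allows mixtures of regressions, groups of leverage points, skewness and any number of clusters.

### 2.1 Description of the algorithm

Let $m_0=\lfloor n\psi_0\rfloor$ with $0<\psi_0<1$, and let $\hat\theta^{(m_0)}$ be an initial estimator. For $m\ge m_0$ the steps are as follows.

1. Let $S^{(m+1)}$ index the $m+1$ smallest losses $\ell(z_i,\hat\theta^{(m)})$, with ties broken by index. Let $\hat k^{(m)}$ be the largest of these losses.
2. Let $\hat\theta^{(m+1)}$ minimize $n^{-1}\sum_{i\in S^{(m+1)}}\ell(z_i,\theta)$, and let $\hat Q^{(m+1)}$ be the minimum.

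As in exploratory use, the search is not stopped. The test statistic of JN is the scaled forward residual $\hat d^{(m)}=\{m\hat k^{(m)}/(n\hat Q^{(m)})\}^{1/2}$. Its multivariate counterpart is the Mahalanobis distance $(2\hat k^{(m)}-\log\det\hat\Omega^{(m)})^{1/2}$. Both are smooth functions of $(\hat\theta,\hat k,\hat Q)$. The number of interchanges is $I^{(m)}=\#(S^{(m)}\setminus S^{(m+1)})$.

### 2.2 The population version of a step

Let $k(\theta,\psi)$ be the $\psi$-quantile of $\ell(z,\theta)$, and let $B=B(\theta,\psi)=\{z:\ell(z,\theta)\le k(\theta,\psi)\}$. Define
$$Q(\theta,\psi)=\mathsf E\{\ell(z,\theta)1_B\},\qquad T(\theta,\psi)=\arg\min_{\vartheta}\mathsf E\{\ell(z,\vartheta)1_B\}.$$
Thus $T$ is the population form of the concentration step of Rousseeuw and Van Driessen (1999).

Let $\gamma$ be the density of $\ell(z,\theta)$ at $k$. Let $\nu$ be the conditional distribution of $z$ given $\ell(z,\theta)=k$, which lives on the edge of $B$. With the score $g=-\partial\ell/\partial\theta$, put
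$$\zeta=\mathsf E_\nu g,\qquad K=\gamma\,\mathsf{Var}_\nu(g),\qquad \Sigma=\mathsf E\Big\{\frac{\partial^2\ell}{\partial\theta\,\partial\theta'}(z,T)\,1_B\Big\}.$$
The matrix $\Sigma$ is positive definite.

For a polynomial $q$, the moment $\mathsf E\{q1_{(\ell\le k)}\}$ is smooth in $(\theta,k)$, with derivatives $\gamma\mathsf E_\nu(qg)$ and $\gamma\mathsf E_\nu q$. To see this, condition on $x$ in the regression case, and map the ellipsoid to the unit ball in the multivariate case. The same representations show that $\gamma$ is positive and continuous, and that $\nu$ is weakly continuous. Hence $k,Q,T$ are smooth, and
$$\partial_\theta k=-\zeta,\qquad \partial_\psi k=1/\gamma,\qquad \partial_\theta Q=-\mathsf E(g1_B),\qquad\partial_\psi Q=k. \tag{2.1}$$
At a fixed point $T(\theta,\psi)=\theta$, differentiation of $\mathsf E\{g(z,T)1_B\}=0$ gives
$$\partial_\theta T=\Sigma^{-1}K,\qquad \partial_\psi T=\Sigma^{-1}\zeta. \tag{2.2}$$

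The eigenvalues of $\Sigma^{-1}K$ are real and non-negative. A fixed point is *stable* if they are all less than one. Equivalently, it is a local minimum of $Q$ with positive definite Hessian $\Sigma-K$. By the implicit function theorem it then lies on a smooth *branch* $\theta(\psi)$ of stable fixed points.

**Assumption B** *The initial estimator converges in probability to some $\theta_0$, and the iterates of $T(\cdot,\psi_0)$ from $\theta_0$ converge to a stable fixed point $\theta(\psi_0)$.*

**Comment 2.1** In the location model $B=[\mu-c,\mu+c]$. Write $\mathsf f_\pm=\mathsf f(\mu\pm c)$. A shift $d\mu$ moves the mass $\bar{\mathsf f}\,d\mu$ from one edge to the other, where $\bar{\mathsf f}=2\mathsf f_+\mathsf f_-/(\mathsf f_++\mathsf f_-)$. Therefore
$$\partial_\mu T=\frac{2c\bar{\mathsf f}}{\psi},\qquad \zeta=c\,\frac{\mathsf f_+-\mathsf f_-}{\mathsf f_++\mathsf f_-}. \tag{2.3}$$
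At the centre of a symmetric density, $\partial_\mu T$ is the coefficient in Theorem 5.2 of JN. Strict unimodality keeps it below one. With clusters it can reach one.

## 3 The case of a stable fixed point

While the branch is stable, the fixed point argument of Johansen and Nielsen (2016) can be adapted.

**Theorem 3.1** *Suppose Assumptions A, B hold and that $\theta(\psi)$ is stable on $[\psi_0,\psi_1]$, where $\psi_1<1$. Evaluate all population quantities at $\psi=m/n$ and $\theta=\theta(\psi)$. Then, uniformly in $m_0+(\log n)^2\le m\le n\psi_1$,*
$$\begin{aligned}
n^{1/2}(\hat\theta^{(m)}-\theta)&=(\Sigma-K)^{-1}\mathbb G_n\{(g-\zeta)1_B\}+\mathrm o_{\mathsf P}(1),\\
n^{1/2}(\hat k^{(m)}-k)&=-\gamma^{-1}\mathbb G_n1_B-\zeta'n^{1/2}(\hat\theta^{(m)}-\theta)+\mathrm o_{\mathsf P}(1),\\
n^{1/2}(\hat Q^{(m)}-Q)&=\mathbb G_n\{(\ell-k)1_B\}+\mathrm o_{\mathsf P}(1).
\end{aligned}$$

The estimator and the test statistic are thus asymptotically normal. The branch need not minimize $Q$ globally, so the limit may differ from that of least trimmed squares.

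## 4 The case of a fold

The expansion fails when $\Sigma-K$ becomes singular. Consider a fixed point $(\theta_*,\psi_*)$, with $\psi_*<1$, at which the largest eigenvalue of $\Sigma^{-1}K$ equals one and is simple. Let $v$ be the eigenvector, scaled so that $v'\Sigma v=1$, and put
$$a=v'\zeta,\qquad b=\frac12\,\frac{d^2}{du^2}\,v'\Sigma\,T(\theta_*+uv,\psi_*)\Big|_{u=0}.$$
The point is a *fold* if the sign of $v$ can be chosen so that $a>0$ and $b>0$.

In this section $\Sigma,K,\zeta,\gamma,\nu,g,B$ are evaluated at the fold, as are $k_*$ and $Q_*$. Define
$$\xi(z)=v'\{g(z)-\zeta\},\qquad \kappa^2=\gamma\,\mathsf E_\nu|\xi|^3,\qquad Z_n=-a^{-1}\mathbb G_n(\xi1_B).$$
The function $\xi$ is the rate at which the edge of $B$ moves outwards when $\theta$ moves along $v$. It satisfies $\mathsf E_\nu\xi=0$ and $\gamma\mathsf E_\nu\xi^2=1$, so $\kappa>0$.

### 4.1 The limit equation

The right hand side of (1.1) is not Lipschitz, and the solution must start at time $-\infty$. It is nevertheless determined path by path.

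**Lemma 4.1** *Let $a,b>0$, and let $V$ be continuous with $\sup_x|V(x)|/(1+|x|)<\infty$. The equation $\dot X=at+bX^2+V(X)$ has exactly one maximal solution, on an interval $(-\infty,\tau)$, for which $X(t)/|t|^{1/2}$ stays between two negative constants as $t\to-\infty$. This solution is strictly increasing, $\tau$ is finite, and $X(t)\to\infty$ as $t\uparrow\tau$.*

From now on $(X,\tau)$ is the solution for $V=\kappa W$, where $W$ is a two-sided standard Brownian motion with $W(0)=0$.

### 4.2 The collapse

For a small fixed $\delta>0$, define the time of collapse by
$$M_n=\min\{m\ge n\psi_*-n^{2/3}:\ v'\Sigma(\hat\theta^{(m)}-\theta_*)>\delta\}.$$

**Theorem 4.1** *Suppose Assumptions A, B hold, and that $\theta(\psi)$ is stable on $[\psi_0,\psi_*)$ and converges to a fold $(\theta_*,\psi_*)$. Then, for every sufficiently small $\delta$,*
$$M_n=n\psi_*+n^{1/2}Z_n+n^{1/3}\tau_n,\qquad (Z_n,\tau_n)\xrightarrow{\mathsf D}(Z,\tau),$$
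*where $Z$ is independent of $W$ and*
$$Z\sim\mathsf N\big[0,\ \psi_*(1-\psi_*)+a^{-2}\mathsf E\{(v'g)^21_B\}\big].$$
*Let $m=\lfloor M_n-n^{1/3}t\rfloor$. Jointly with this, and locally uniformly in $t>0$,*
$$n^{1/3}\big(\hat\theta^{(m)}-\theta_*,\ \hat k^{(m)}-k_*,\ \hat Q^{(m)}-Q_*\big)\xrightarrow{\mathsf D}(v,-a,0)\,X(\tau-t), \tag{4.1}$$
$$n^{-1/3}I^{(m)}\xrightarrow{\mathsf D}\tfrac12\gamma\,\mathsf E_\nu|\xi|\ \dot X(\tau-t). \tag{4.2}$$

**Comment 4.1** The solution passes every level with $\dot X\ge0$. Hence
$$\tau\ge a^{-1}\max_x\{-bx^2-\kappa W(x)\}>0\quad\text{a.s.}$$
So $\tau$ is positive and unbounded, and in particular not normal. The fraction $M_n/n$ is an asymptotically normal estimator of $\psi_*$, with a delay of relative order $n^{-1/6}$.

**Comment 4.2** Along the branch, $k-k_*\sim a\{a(\psi_*-\psi)/b\}^{1/2}$ by (2.1) and (A.5), whereas $Q$ has a bounded derivative. In the regression case the limiting forward plot of $\hat d^{(m)}$ therefore falls into the collapse with a vertical tangent. Inside the window, (4.1) gives
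$$n^{1/3}(\hat d^{(m)}-d_*)\xrightarrow{\mathsf D}-\frac{a\,d_*}{2k_*}X(\tau-t),\qquad d_*=(\psi_*k_*/Q_*)^{1/2}.$$

### 4.3 The destination

After $M_n$ the search takes steps of order one, along an orbit of $T(\cdot,\psi_*)$ that leaves the fold. These orbits fill a curve. Lemma A.3 gives it a continuous parametrization $\Gamma(t)$, $t\in\mathbb R$, with
$$\Gamma(t+1)=T\{\Gamma(t),\psi_*\},\qquad\Gamma(-\infty)=\theta_*.$$
The coordinate $u(t)=v'\Sigma\{\Gamma(t)-\theta_*\}$ satisfies $u(0)=\delta$, and $\dot u\sim bu^2$ as $t\to-\infty$. Each *phase* $t\in[0,1]$ gives an *outgoing orbit* $\Gamma(t+j)$, $j\in\mathbb Z$.

To find the law of the phase we need the search to be meeting observations that it has not used before.

**Assumption C** *It holds that $\theta_0=\theta(\psi_0)$, and:*

*(i) for every $\eta>0$ the initial estimator equals, with probability tending to one, a function of those observations that have $\ell(z_i,\theta_0)\le k(\theta_0,\psi_0)+\eta$;*

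*(ii) some $z_0$ in the support of $\nu$ has $\xi(z_0)>0$ and belongs to none of the sets $B\{\theta(\psi),\psi\}$, $\psi_0\le\psi<\psi_*$.*

Condition (i) holds for a non-random start, and for a consistent least trimmed squares or MCD estimator with coverage $m_0$. Condition (ii) holds whenever $\psi_0$ is close enough to $\psi_*$, by (A.2) and (A.5).

**Theorem 4.2** *Suppose the assumptions of Theorem 4.1 hold.*

*(a) There are $U_n\in[0,1]$ such that $\hat\theta^{(M_n+j)}=\Gamma(U_n+j)+\mathrm o_{\mathsf P}(1)$ for each fixed $j\ge-1$.*

*(b) Under Assumption C, $U_n$ is asymptotically uniform on $[0,1]$ and independent of $(Z,W)$.*

*(c) Under Assumption C, let $\theta^+(\psi)$ be a branch that is stable on $[\psi_*,\psi_1]$. Let $\pi^+$ be the Lebesgue measure of the phases whose orbits converge to $\theta^+(\psi_*)$. Then, for $\psi_*<\psi\le\psi_1$ and $\epsilon>0$,*
$$\liminf_{n\to\infty}\mathsf P\{|\hat\theta^{(\lfloor n\psi\rfloor)}-\theta^+(\psi)|<\epsilon\}\ge\pi^+ .$$

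If the numbers $\pi^+$ for the different branches sum to one, they are the limiting probabilities of the destinations.

**Comment 4.3** Comment 2.3 of JN compares the forward residual with the smallest residual outside $S^{(m)}$. Without outliers the two are asymptotically equivalent; see Johansen and Nielsen (2016, Theorem 3.4). At $m=M_n$ they differ by an amount of order one. Indeed, for $0\le t\le1$ the sets $B$ at $\Gamma(t-1)$ and $\Gamma(t)$ have the same probability but give different estimators. A positive fraction of the observations is therefore outside the first set and well inside the second.

Assumption C is not needed when the destination does not depend on the phase. Call the search *regular* on $[\psi_0,\psi_1]$ if this interval is covered by finitely many successive stable branches with the following properties. The first is the branch of Assumption B. Each except the last ends in a fold, before $\psi_1$, and all outgoing orbits of that fold converge to the first point of the next branch.

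**Corollary 4.1** *Suppose Assumptions A, B hold and the search is regular. The expansions of Theorem 3.1 hold on every compact subinterval of $(\psi_0,\psi_1]$ without folds, and the conclusions of Theorem 4.1 hold at every fold. At a fold, $\hat\theta^{(\lfloor n\psi_*\rfloor)}$ converges in distribution to the law with mass $1/2$ at $\theta_*$ and mass $1/2$ at the first point of the next branch.*

**Proof of Corollary 4.1.** By compactness of $[0,1]$, a single $j$ brings all $\Gamma(t+j)$ close to the next branch. By Theorem 4.2(a) the proof of Theorem 3.1 can be restarted at $M_n+j$, and we proceed by induction.

Now let $m=\lfloor n\psi_*\rfloor$. On the event $Z_n<-\epsilon$ the restart precedes $m$ by order $n^{1/2}$ steps, so the estimator is near the next branch. On the event $Z_n>\epsilon$ it is near $\theta_*$, by (A.6) and (A.9). Let $\epsilon\to0$. ■

## 5 The location model and some examples

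### 5.1 Generic densities

Give the positive, infinitely differentiable densities on $\mathbb R$ the topology of locally uniform convergence of all derivatives.

**Theorem 5.1** *Consider the location model and fix $0<\psi_0<\psi_1<1$. For an open dense set of densities the following holds. If the initial estimator converges in probability to a point outside a certain finite set, then Assumption B holds and the search is regular on $[\psi_0,\psi_1]$.*

For these densities Corollary 4.1 settles the questions in Potential Theorems 3.1 and 3.4 of JN for $m=\lfloor n\psi\rfloor$ and $\psi_0<\psi\le\psi_1$. There is a probability limit, with asymptotic normality around it, except at the finitely many folds.

### 5.2 Examples

The first example shows that folds occur for ordinary clusters. It also shows that the time of collapse does not estimate the size of the cluster, which here is $n/4$.

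**Corollary 5.1** *Let $\mathsf f$ be the density of $\frac14\mathsf N(0,1)+\frac34\mathsf N(\Delta,1)$. Let $\psi_0=1/8$, $\psi_1=3/5$, $|\theta_0|\le1$ and $0<\epsilon<1/10$. If $\Delta$ is large enough, then every regular search for a density sufficiently close to $\mathsf f$ has a fold with $|\psi_*-1/2|\le\epsilon$.*

**Proof of Corollary 5.1.** As $\Delta\to\infty$, the ratio $T(r\Delta,\psi)/\Delta$ tends to $\max\{0,1-1/(4\psi)\}$ for $-\infty\le r<1/2$, and to $1$ for $r>1/2$. The convergence is uniform in $\psi$.

Thus some $r_0\in(0,1/2)$ has $T(r_0\Delta,\psi)<r_0\Delta$ for all $\psi\le1/2-\epsilon$. Since $T$ increases in $\mu$, the branches followed by the search stay below $r_0\Delta$ for those $\psi$.

At $\psi=1/2+\epsilon$ all fixed points exceed $3\Delta/4$. The point $3\Delta/4$ is not fixed for any $\psi\in[\psi_0,\psi_1]$, so it is passed by a jump. These strict inequalities persist for nearby densities. ■

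In the second example the phase decides the destination. No symmetry is involved, and the effect survives perturbation.

**Corollary 5.2** *Let $x$ equal $(1,0)'$ or $(0,1)'$ with probabilities $1-p$ and $p$, and let $\mathsf f_1,\mathsf f_2$ be the conditional densities of $y$. For a non-empty open set of $(p,\mathsf f_1,\mathsf f_2)$ there is a fold with two destinations that both have $\pi^+>0$. If the search starts on the stable branch shortly before this fold, then for all $\psi$ slightly above $\psi_*$ the estimator $\hat\theta^{(\lfloor n\psi\rfloor)}$ does not converge in probability to a constant.*

**Proof of Corollary 5.2.** The component $T_j$ is the mean of $\mathsf f_j$ over $[\beta_j-c,\beta_j+c]$. This map is smooth in $p$ also at $p=0$, where $c$ and $T_1$ are those of the location model for $\mathsf f_1$. We begin with $p=0$.

Choose $\mathsf f_1$ so that, for $\psi=1/2$ and $-1\le\mu\le2$,
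$$T_1(\mu)=\mu+\mu^2(1-\mu)/10,\qquad c(\mu)=20+(\mu-1/2)^2/10.$$
To achieve this, set $\mathsf f_1(\mu\pm c)=T_1'/\{4c(1\pm c')\}>0$. This puts mass at most $0.03$ in each of two short intervals near $\pm20$. Extend $\mathsf f_1$ smoothly so that the window at $\mu=-1$ has mass $1/2$ and mean $T_1(-1)$. As $\mu$ varies the mass is then constant, and the mean has derivative $T_1'$.

There is a fold at $\mu=0$, since $T_1''(0)>0$ and $\zeta=-cc'>0$ there. Its outgoing orbits increase to the stable point $1$. Take one orbit through $1/2$ and another that avoids $1/2$. Choose $c_0>20$ below the infimum of $c$ on the second orbit, and different from all values of $c$ on the first.

Let $\mathsf f_2$ be the density of $\frac23\mathsf N(0,\varsigma^2)+\frac13\mathsf N(3c_0/2,\varsigma^2)$. Consider the limit $\varsigma\to0$, with $20\le c\le21$.

- A neighbourhood of $\beta_2=c_0/2$ is mapped to $c_0/2$ if $c>c_0$, and to $0$ if $c<c_0$.
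- A neighbourhood of $\beta_2=0$ is always mapped to $0$.

The convergence, with derivatives, is uniform for $c$ bounded away from $c_0$, as it is on both orbits. For small $\varsigma$ there is therefore a fold near $(0,c_0/2)$. One outgoing orbit tends to a stable point near $(1,0)$, and another to a stable point near $(1,c_0/2)$.

Now take $p>0$ small and perturb the densities. The fold and the stable points persist by the implicit function theorem. The centre manifold in §A.2 is obtained from a contraction that is uniform over nearby maps, so the outgoing curve varies continuously. Convergence to a stable point is an open condition, so each destination attracts an open set of phases. Apply Theorem 4.2(c). ■

## 6 Some final comments

### 6.1 Reading forward plots

A collapse at a fold marks the end of a local optimum of the trimmed criterion. It is announced by a growing number of interchanges and, in regression, by a fall in the forward residual. Confidence bands based on Theorem 3.1 should not be used close to it.

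### 6.2 Generalizations

We have proved that folds are generic only in the location model. In the other models, that the branch ends in a fold is an assumption on the distribution. Symmetric distributions can have $a=b=0$, and this case is not covered. We do not know whether Assumption C can be dropped. Time series, and subset fractions tending to zero or one, would need further arguments.

## A Proofs of main theorems

Constants $C$ do not depend on $n$ or $\delta$, and $r_n=n^{-3/4}(\log n)^{1/2}$. It is essential below that $r_n=\mathrm o(n^{-2/3})$. We refer to van der Vaart and Wellner (1996) as VW.

### A.1 A single step

For $\psi=m/n$, let $k_n,T_n,Q_n$ be the threshold, the estimator and the minimum obtained from the $m$ smallest losses at $\theta$. For a polynomial $q$ put
$$H_n(q)=n^{-1/2}\mathbb G_n\{(q-\mathsf E_\nu q)1_B\},\qquad G_n(\theta,\psi)=\Sigma^{-1}H_n\{g(\cdot,T)\}.$$

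**Lemma A.1** *Uniformly for $(\theta,\psi)$ in a compact set, $G_n=\mathrm O_{\mathsf P}(n^{-1/2})$ and*
$$\begin{aligned}
T_n&=T+G_n+\mathrm O_{\mathsf P}(r_n),\\
k_n&=k-\gamma^{-1}n^{-1/2}\mathbb G_n1_B+\mathrm O_{\mathsf P}(r_n),\\
Q_n&=\mathsf E\{\ell(z,T)1_B\}+H_n\{\ell(\cdot,T)\}+\mathrm O_{\mathsf P}(r_n).
\end{aligned}$$
*Uniformly over pairs of arguments, with $\varrho$ their distance, the increments of $G_n$, of $n^{-1/2}\mathbb G_n1_B$ and of $H_n\{\ell(\cdot,T)\}$ are bounded by*
$$\mathrm O_{\mathsf P}(1)\{(\varrho\,n^{-1}\log n)^{1/2}+n^{-1}\log n\}. \tag{A.1}$$

**Proof of Lemma A.1.** Consider the sets $D(\theta,k)=\{\ell(\cdot,\theta)\le k\}$, for $(\theta,k)$ in a small compact neighbourhood of the relevant values. They are sublevel sets of quadratic polynomials, so they form a Vapnik–Červonenkis (VC) class. Within the support of $z$ they lie in a bounded set. Hence $\sup_D|\mathbb G_n(q1_D)|=\mathrm O_{\mathsf P}(1)$.

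On that bounded set $\ell$ is Lipschitz in $\theta$. A set $D'$ whose parameters are within $\varrho$ of those of $D$ therefore lies between $D(\theta,k-C\varrho)$ and $D(\theta,k+C\varrho)$. These two sets differ by probability at most $C\varrho$. Apply Bernstein's inequality to all pairs in a grid of mesh $1/n$, and use the same inclusions between grid points. This bounds $n^{-1/2}\mathbb G_n(q1_{D\setminus D'})$ by (A.1), uniformly. The stated increments follow, because the coefficients of the polynomials involved are smooth in $(\theta,\psi)$.

With $\varrho=1/n$ the bound shows that at most $\mathrm O_{\mathsf P}(\log n)$ observations are tied on an edge. So $D(\theta,k_n)$ has empirical mass $\psi+\mathrm O_{\mathsf P}(n^{-1}\log n)$. Since $\gamma$ is bounded below, $k_n-k=\mathrm O_{\mathsf P}(n^{-1/2})$.

A Taylor expansion, and (A.1) with $\varrho=\mathrm O_{\mathsf P}(n^{-1/2})$, now give the expansion of $k_n$. For the selected set $S$ they also give
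$$\begin{aligned}n^{-1}\textstyle\sum_{i\in S}q(z_i)&=\mathsf E(q1_B)+n^{-1/2}\mathbb G_n(q1_B)+\gamma(k_n-k)\mathsf E_\nu q+\mathrm O_{\mathsf P}(r_n)\\&=\mathsf E(q1_B)+H_n(q)+\mathrm O_{\mathsf P}(r_n).\end{aligned}$$
Both $T_n$ and $Q_n$ are smooth functions of such moments of degree at most two. Linearize the first order condition and the minimum. ■

**Proof of Theorem 3.1.** The matrix $\Sigma^{-1}K$ is self-adjoint for the norm $(\vartheta'\Sigma\vartheta)^{1/2}$, so its norm is its largest eigenvalue. The branch extends slightly beyond $[\psi_0,\psi_1]$. By compactness, $T(\cdot,\psi)$ contracts a ball of fixed radius around $\theta(\psi)$ by a fixed factor $\lambda<1$ in this norm.

From one step to the next the centre moves by $\mathrm O(1/n)$. The norm changes by a factor $1+\mathrm O(1/n)$, which we absorb in $\lambda$. Inside the ball, $e_m=\hat\theta^{(m)}-\theta(m/n)$ thus satisfies
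$$|e_{m+1}|\le\lambda|e_m|+\mathrm O_{\mathsf P}(n^{-1/2}),$$
uniformly. With probability tending to one, a search that enters the ball at any step, random or not, stays there. By Assumption B and Lemma A.1 it enters after a fixed number of steps. After $(\log n)^2/2$ steps, $e_m=\mathrm O_{\mathsf P}(n^{-1/2})$.

From then on, Lemma A.1 gives $e_{m+1}=\Sigma^{-1}Ke_m+G_n+\mathrm O_{\mathsf P}(r_n)$, with coefficients evaluated at $\{\theta(m/n),m/n\}$. By (A.1), the vector $\bar e_m=(\Sigma-K)^{-1}\Sigma G_n$ changes by $\mathrm O_{\mathsf P}(n^{-1}\log n)$ per step. So $e_m-\bar e_m$ contracts up to errors $\mathrm O_{\mathsf P}(r_n)$, and is of that order after another $(\log n)^2/2$ steps.

This is the first expansion. The other two follow from Lemma A.1 and (2.1), since $\mathsf E\{\ell(z,T)1_B\}=Q+\mathrm O(|T-\theta|^2)$ and $\partial_\theta Q=0$ at a fixed point. ■

### A.2 The neighbourhood of a fold

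We use the notation of §4, and write $s=\psi-\psi_*$. The centre manifold theorem, see Marsden and McCracken (1976, Theorem 2.1), applies to a smooth map whose derivative at a fixed point has one simple eigenvalue equal to one and the others inside the unit circle. It provides a $C^4$ function $h(u)=\mathrm O(u^2)$, with $v'\Sigma h=0$, such that the curve $\theta_*+uv+h(u)$ is locally invariant under $T(\cdot,\psi_*)$. On the curve the map is
$$u\mapsto F(u)=u+bu^2+b_3u^3+\mathrm O(u^4).$$

Introduce coordinates by $\theta=\theta_*+uv+h(u)+w$, where $v'\Sigma w=0$. By (2.1), uniformly for bounded $z$,
$$z\in B(\theta,\psi)\iff \ell(z,\theta_*)-k_*\le u\xi(z)+\mathrm O(u^2+|w|+|s|). \tag{A.2}$$
The matrix $\Sigma^{-1}K$ preserves and contracts the space $\{w:v'\Sigma w=0\}$. By (2.2), the coordinates $(u^+,w^+)$ of $T(\theta,\psi)$ therefore satisfy, near the fold and for some $\lambda<1$,
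$$|w^+|\le\lambda|w|+C|s|, \tag{A.3}$$
$$u^+=F(u)+as+\mathrm O\{(|u|+|w|+|s|)(|w|+|s|)\}. \tag{A.4}$$
At a nearby fixed point, $w=\mathrm O(|s|)$ and $bu^2\sim-as$, and the largest eigenvalue is $1+2bu+\mathrm O(u^2)$. The stable branch thus has
$$u=-(a|s|/b)^{1/2}+\mathrm O(|s|),\qquad w=\mathrm O(|s|). \tag{A.5}$$

The noise along $v$ is described by $\omega_n(u)=n^{-1/2}\mathbb G_n\{\xi(1_{B_u}-1_{B_0})\}$, where $B_u=B(\theta_*+uv,\psi_*)$.

**Lemma A.2** *For $0<\alpha<1$ let $W_{n,\alpha}(x)=n^{(1+\alpha)/2}\omega_n(n^{-\alpha}x)$. Then $(Z_n,W_{n,\alpha})\xrightarrow{\mathsf D}(Z,\kappa W)$, locally uniformly, with $Z$ and $W$ independent. Moreover,*
$$\sup_{|x|\le\delta n^\alpha}|W_{n,\alpha}(x)|/(1+|x|)=\mathrm O_{\mathsf P}(1).$$

**Proof of Lemma A.2.** Put $q_u=\xi(1_{B_u}-1_{B_0})$. Use (A.2) and condition on $\ell(z,\theta_*)$. This gives $\mathsf E|q_u|=\mathrm O(|u|)$ and
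$$\mathsf Eq_uq_{u'}=\kappa^2\min(|u|,|u'|)1_{(uu'>0)}+\mathrm o(|u|+|u'|).$$
Now $W_{n,\alpha}(x)=\mathbb G_n(n^{\alpha/2}q_{n^{-\alpha}x})$. The functions are uniformly $\mathrm o(n^{1/2})$, and the covariance with $Z_n$ is $\mathrm O(n^{-\alpha/2})$. Lindeberg's theorem gives the finite dimensional limits. The variance of $Z$ follows from $\mathsf E(g1_B)=0$.

The class $\{q_u:|u|\le\varrho\}$ is of VC type, uniformly in $\varrho$, and has a bounded envelope with second moment at most $C\varrho$. Also $\mathsf E(q_u-q_{u'})^2\le C|u-u'|$. These are the entropy, envelope and continuity conditions for tightness in VW (Theorem 2.11.22).

For such a class the expected supremum of $|\mathbb G_n|$ is at most a constant times the $L^2$ norm of the envelope; see VW (Theorem 2.14.1). Hence $\mathsf E\sup_{|x|\le2^j}|W_{n,\alpha}(x)|\le C2^{j/2}$, within the range $|x|\le\delta n^\alpha$. Multiply by $2^{-j}$ and sum over $j\ge0$. ■

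The next lemma is a classical construction of an Abel function; see Szekeres (1958).

**Lemma A.3** *For small $u>0$ there is a $C^1$ function $\Phi$ with*
$$\Phi\{F(u)\}=\Phi(u)+1,\qquad \Phi'(u)=\{1+\mathrm O(u)\}/(bu^2).$$
*For $t\le1$ put $\Gamma(t)=\theta_*+uv+h(u)$, where $\Phi(u)=\Phi(\delta)+t$, and extend $\Gamma$ by iterating $T(\cdot,\psi_*)$. This curve has the properties stated in §4.3.*

**Proof of Lemma A.3.** Let $\Phi_0(u)=-1/(bu)+(1-b_3/b^2)\log u$. A Taylor expansion shows that $E=\Phi_0\circ F-\Phi_0-1$ satisfies $E=\mathrm O(u^2)$ and $E'=\mathrm O(u)$.

Let $u_j=F^{-j}(u)$. Since $F(u)-u\ge bu^2/2$, we have $\sum_{j\ge1}u_j^2\le Cu$. Since $F'(u)\ge F(u)/u$, we have $0<du_j/du\le u_j/u$. So $\sum_{j\ge1}E(u_j)$ converges and has a bounded continuous derivative. Take $\Phi=\Phi_0-\sum_{j\ge1}E(u_j)$. ■

### A.3 The collapse

Write $R(t)=(a|t|/b)^{1/2}$.

**Proof of Lemma 4.1.** *Existence.* For large negative $t$, the right hand side is asymptotic to $3a|t|$ at $X=-2R(t)$, and to $-3a|t|/4$ at $X=-R(t)/2$. A solution between these curves stays there until some fixed time $-L$. Start a Peano solution at $X(-j)=-R(-j)$, let $j\to\infty$, and apply the Arzelà–Ascoli theorem. Extend the limit to a maximal solution.

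*Monotonicity.* Take any solution with the stated behaviour at $-\infty$, and suppose $\dot X(t_1)<0$. Let $t_0\le t_1$ be the first time it reaches the level $X(t_1)$. Then
$$0\le\dot X(t_0)=\dot X(t_1)-a(t_1-t_0)<0,$$
a contradiction. Since $a>0$, the solution cannot be constant on an interval. For large $t$ the right hand side exceeds $1+bX^2/2$, so the solution explodes in finite time.

*Uniqueness.* Let $t_1(x),t_2(x)$ be the inverses of two solutions. Both are of exact order $-x^2$ as $x\to-\infty$. Put
$$Y_i(x)=at_i(x)+bx^2+V(x)\ge0,$$
so that $t_i'=1/Y_i\in(0,\infty]$. Suppose $D=t_1-t_2$ is positive at $x_0$.

On an interval $[x,x_0]$ where $D>0$ we have $Y_1=Y_2+aD>0$, so $t_1$ is $C^1$. The increment of the monotone function $t_2$ is at least the integral of its derivative. Therefore
$$D(x)-D(x_0)\ge\int_x^{x_0}\Big(\frac1{Y_2}-\frac1{Y_1}\Big)\ge a\int_x^{x_0}D\,(t_1')^2 .$$
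By continuity, $D\ge D(x_0)$ on all of $(-\infty,x_0]$. The Cauchy–Schwarz inequality then gives
$$D(x)\ge aD(x_0)\frac{\{t_1(x_0)-t_1(x)\}^2}{x_0-x}.$$
The right hand side is of order $|x|^3$, which contradicts $D=\mathrm O(x^2)$. ■

**Proof of Theorem 4.1.** Let $(u_m,w_m)$ be the coordinates of $\hat\theta^{(m)}$, and define
$$\tilde s_m=m/n-\psi_*-n^{-1/2}Z_n,\qquad t_m=n^{2/3}\tilde s_m,\qquad X_m=n^{1/3}u_m.$$
Then $t_{m+1}-t_m=n^{-1/3}$ and $\tau_n=t_{M_n}$. Put $\eta=b\delta^2/(9a)$ and $m_1=\lceil n(\psi_*-\eta)\rceil$. We follow the search from $m_1$ for as long as $|u_m|\le\delta$ and $|m/n-\psi_*|\le\eta$. Let $\Lambda_n=\mathrm O_{\mathsf P}(1)$ dominate the random constants in Lemmas A.1, A.2 and in the bounds below.

*1. Reduction to one dimension.* By Theorem 3.1 and (A.5),
$$u_{m_1}=-\delta/3+\mathrm O(\delta^2)+\mathrm o_{\mathsf P}(1),\qquad |w_{m_1}|\le C\eta+\mathrm O_{\mathsf P}(n^{-1/2}).$$
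The sample step obeys (A.3) up to $\mathrm O_{\mathsf P}(n^{-1/2})$, and $s$ moves by $1/n$ per step. By induction,
$$|w_m|\le C|\tilde s_m|+\Lambda_nn^{-1/2}. \tag{A.6}$$

The sample step adds $v'\Sigma G_n+\mathrm O_{\mathsf P}(r_n)$ to (A.4). The argument of $G_n$ is within $C(u_m^2+|\tilde s_m|)+\mathrm O_{\mathsf P}(n^{-1/2})$ of $(\theta_*+u_mv,\psi_*)$. At the latter point,
$$v'\Sigma G_n=-an^{-1/2}Z_n+\omega_n(u_m)+\mathrm O_{\mathsf P}(n^{-1/2}|u_m|).$$
Using (A.1), we obtain
$$u_{m+1}=F(u_m)+a\tilde s_m+\omega_n(u_m)+\mathcal R_m, \tag{A.7}$$
where
$$|\mathcal R_m|\le C(|u_m|+|\tilde s_m|)|\tilde s_m|+\Lambda_n\{(|u_m|+|\tilde s_m|^{1/2})(n^{-1}\log n)^{1/2}+r_n\}.$$

It suffices to argue along subsequences on which $(Z_n,W_{n,1/3},\Lambda_n)$ converges in distribution. By the almost sure representation theorem, see VW (Theorem 1.10.4), we may assume that the convergence is almost sure. Fix an outcome, so that $\Lambda_n\le\Lambda<\infty$. Multiplying (A.7) by $n^{2/3}$ gives
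$$n^{1/3}(X_{m+1}-X_m)=at_m+bX_m^2+W_{n,1/3}(X_m)+\mathcal E_m, \tag{A.8}$$
where
$$|\mathcal E_m|\le\{C(|u_m|+|\tilde s_m|)+\mathrm o(1)\}(1+|t_m|+X_m^2).$$
The factor in braces is always at most $C\delta+\mathrm o(1)$. It tends to zero when $(t_m,X_m)$ is bounded.

*2. The approach.* Let $y_m=-X_m/R(t_m)$, so that $y_{m_1}\in(3/4,5/4)$ for small $\delta$ and large $n$. If $y_m\in[1/2,2]$ and $t_m\le-L\le-1$, then (A.8) gives
$$y_{m+1}-y_m=(ab|\tilde s_m|)^{1/2}(1-y_m^2+\epsilon_m),\qquad|\epsilon_m|\le C\delta+C(1+\Lambda)L^{-1/2}+\mathrm o(1).$$
Take $\delta$ small, independently of $\Lambda$, and then $L$ large. Then $|\epsilon_m|\le1/4$, and the steps of $y_m$ are shorter than $1/4$. So $y_m$ increases when it is below $3/4$, and decreases when it is above $5/4$. By induction,
$$-2R(t_m)\le X_m\le-R(t_m)/2\qquad\text{for } m\ge m_1,\ t_m\le-L. \tag{A.9}$$

*3. The window.* Interpolate $X_m$ linearly in $t_m$. By (A.8), the interpolations are equicontinuous as long as $(t,X)$ stays in a bounded set. They are bounded below on compact time intervals, by (A.9) and because the right hand side of (A.8) is positive for large $|X|$.

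Every subsequence therefore has a further subsequence that converges, locally uniformly up to the explosion time of the limit, to a maximal solution of (1.1). The limit satisfies the bounds (A.9), so it equals $X$ by Lemma 4.1. Thus the interpolations converge to $X$ locally uniformly on $(-\infty,\tau)$. By (A.8), their slopes converge to $\dot X$.

*4. The exit.* Let $A$ be large, and let $X(t_A)=2A$. For large $n$ the search has $X_m\ge A$ at time $t_A$. While $X_m\ge A$, $|t_m-\tau|\le1$ and $u_m\le\delta$, (A.8) gives $u_{m+1}\ge u_m+bu_m^2/2$. Hence $1/u_m$ falls by at least $b/4$ per step, and $u_m$ exceeds $\delta$ within $4n^{1/3}/(bA)+1$ steps.

All limit points of $\tau_n$ thus lie in $[t_A,t_A+4/(bA)]$. Letting $A\to\infty$ gives $\tau_n\to\tau$. Now (4.1) follows from Step 3, (A.6), Lemma A.1 and (2.1).

*5. The interchanges.* Let $\Delta_m=\hat\theta^{(m)}-\hat\theta^{(m-1)}$, with $t_m$ in a compact subset of $(-\infty,\tau)$. By (A.6) and (A.8), $\Delta_m=\mathrm O(n^{-1/2})$. Lemma A.1 therefore gives
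$$\Delta_{m+1}=\{\Sigma^{-1}K+\mathrm o(1)\}\Delta_m+\mathrm O(r_n),\qquad \hat k^{(m)}-\hat k^{(m-1)}=-\{\zeta+\mathrm o(1)\}'\Delta_m+\mathrm O(r_n).$$
The component of $\Delta_m$ along $v$ is $\mathrm O(n^{-2/3})$, and the complementary component contracts. Starting $(\log n)^2$ steps earlier, we find that
$$\Delta_m=n^{-2/3}\{v\dot X(t_m)+\mathrm o(1)\}.$$

Apart from ties, an observation thus leaves the subset precisely when
$$n^{-2/3}\{\xi(z)\dot X(t_m)+\mathrm o(1)\}<\ell(z,\hat\theta^{(m-1)})-\hat k^{(m-1)}\le0 .$$
This set has probability $n^{-2/3}\{\gamma\mathsf E_\nu\max(-\xi,0)\dot X(t_m)+\mathrm o(1)\}$. Since $\mathsf E_\nu\xi=0$, the expectation equals $\mathsf E_\nu|\xi|/2$. The empirical mass of the set differs from its probability by $\mathrm O\{n^{-5/6}(\log n)^{1/2}\}$, by the bound for sets $D\setminus D'$ in the proof of Lemma A.1. This proves (4.2). ■

### A.4 The phase

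**Proof of Theorem 4.2.** *(a)* By (A.6) and (A.7), $w_m=\mathrm o_{\mathsf P}(1)$ for $m=M_n-1,M_n$, and
$$\delta<u_{M_n}=F(u_{M_n-1})+\mathrm o_{\mathsf P}(1)\le F(\delta)+\mathrm o_{\mathsf P}(1).$$
Take $U_n=\min\{1,\Phi(u_{M_n})-\Phi(\delta)\}$. This gives the claim for $j=-1,0$, and Lemma A.1 gives it for $j\ge1$.

*(b)* We show that the phase is randomized on the scale $u\asymp n^{-1/5}$, which lies beyond the range of (1.1). Fix $\epsilon>0$, and let $N$ be the first $m\ge m_1$ with $u_m\ge\epsilon n^{-1/5}$.

*1. An expansion of the phase.* For $N\le m<M_n$ we have $\tilde s_m=\mathrm O_{\mathsf P}(n^{-2/3})$, by the previous proof. Then (A.7) reads, uniformly,
$$u_{m+1}=F(u_m)+\omega_n(u_m)+\mathrm O_{\mathsf P}\{n^{-2/3}+u_m(n^{-1}\log n)^{1/2}\}.$$
By Lemma A.2 with $\alpha=1/5$, the increments are $bu_m^2\{1+\mathrm O(u_m)+\mathrm o_{\mathsf P}(1)\}$. Similarly $n^{1/5}u_N=\epsilon+\mathrm o_{\mathsf P}(1)$. Lemma A.3 and the mean value theorem give
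$$\Phi(u_{m+1})-\Phi(u_m)-1=\frac{1+\mathrm O(u_m)}{bu_m^2}\{u_{m+1}-F(u_m)\}.$$
Sum over $N\le m<M_n$. The remainder terms contribute at most
$$\mathrm O_{\mathsf P}(1)\int_{\epsilon n^{-1/5}}^{\infty}\{n^{-2/3}+u(n^{-1}\log n)^{1/2}\}u^{-4}du=\mathrm O_{\mathsf P}(n^{-1/15}).$$
In the variable $x=n^{1/5}u$, the terms in $\omega_n$ form a Riemann sum for
$$J_n=\int_\epsilon^{\delta n^{1/5}}\frac{W_{n,1/5}(x)}{b^2x^4}\,dx,$$
up to factors $1+\mathrm O(u_m)+\mathrm o_{\mathsf P}(1)$. For $x\le A$ the sum and the integral differ by $\mathrm o_{\mathsf P}(1)$, by asymptotic equicontinuity. For $x>A$ both are $A^{-2}\mathrm O_{\mathsf P}(1)$, by the growth bound in Lemma A.2. Letting $A\to\infty$,
$$\Phi(u_{M_n})=\Phi(u_N)+(M_n-N)+J_n+\mathrm o_{\mathsf P}(1). \tag{A.10}$$

*2. Unused observations.* Let $O$ be a small ball around $z_0$, with boundary of $\nu$-measure zero, on which $\xi\ge\xi(z_0)/2$. Put
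$$\rho(z)=n^{1/5}\{\ell(z,\theta_*)-k_*\}/\xi(z),\qquad O_n=\{z\in O:2\epsilon\le\rho(z)\le3\epsilon\}.$$
We claim that, with probability tending to one, no observation in $O_n$ belongs to any $S^{(m+1)}$ with $m<N$. For $m\ge m_1$, by (A.2), (A.6) and Lemma A.1, membership requires
$$n^{-1/5}\rho(z)\xi(z)\le u_m\xi(z)+C(u_m^2+|\tilde s_m|)+\mathrm O_{\mathsf P}(n^{-1/2}).$$
There are three ranges of $m$.

- If $t_m>-L$, then $\tilde s_m=\mathrm O_{\mathsf P}(n^{-2/3})$ and $-\mathrm O_{\mathsf P}(n^{-1/3})\le u_m<\epsilon n^{-1/5}$. The inequality forces $\rho\le\epsilon+\mathrm o_{\mathsf P}(1)$.
- If $t_m\le-L$ and $m\ge n(\psi_*-\eta')$, then (A.9) makes $u_m\xi+C(u_m^2+|\tilde s_m|)$ negative, which forces $\rho\le\mathrm o_{\mathsf P}(1)$. Here $\eta'\le\eta$ is small, depending on $\xi(z_0)$ but not on the radius of $O$.
- For smaller $m$ the search is uniformly consistent for the branch. By Assumption C(ii) and compactness, we can shrink $O$ so that its closure misses $B\{\theta(\psi),\psi\}$ for $\psi_0\le\psi\le\psi_*-\eta'$.

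This proves the claim.

Let $\mathcal F_n$ be generated by the set $\{i:z_i\in O_n\}$ and by all observations outside $O_n$. Run the search on the latter observations only, with the same subset sizes and the initial estimator from Assumption C(i). By the claim, it agrees with the actual search up to step $N$, with probability tending to one. So we may treat $u_N$ as $\mathcal F_n$-measurable. For large $n$, the variable $Z_n$ and the restriction of $W_{n,1/3}$ to any compact set are also $\mathcal F_n$-measurable.

*3. A conditional limit.* The variable $J_n$ is a constant plus a sum over the observations. By (A.2), an observation $z\in O_n$ contributes
$$n^{-2/5}\Big\{\xi(z)\int_{\rho(z)}^\infty\frac{dx}{b^2x^4}+\mathrm o(1)\Big\}=n^{-2/5}\Big\{\frac{\xi(z)}{3b^2\rho(z)^3}+\mathrm o(1)\Big\},$$
uniformly. Given $\mathcal F_n$, these observations are i.i.d. Their number is $n^{4/5}\{\epsilon\gamma\mathsf E_\nu(\xi1_O)+\mathrm o_{\mathsf P}(1)\}$. In the limit $\rho/\epsilon$ is uniform on $[2,3]$ and independent of $z$, whose law is proportional to $\xi1_O\,d\nu$.

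By the central limit theorem, $J_n-\mathsf E(J_n|\mathcal F_n)$ is conditionally asymptotically $\mathsf N(0,c_1\epsilon^{-5})$, where $c_1>0$ does not depend on $\epsilon$.

Let $j\ne0$ be an integer. Let $\chi_n$ be a function of $Z_n$ and of $W_{n,1/3}$ on a compact set, with $|\chi_n|\le1$. Since $M_n-N$ is an integer, (A.10) gives
$$\limsup_{n\to\infty}\big|\mathsf E\{\chi_n\exp(2\pi\mathrm ijU_n)\}\big|\le\exp(-2\pi^2j^2c_1\epsilon^{-5}).$$
The left hand side does not depend on $\epsilon$, so it is zero. Thus all non-trivial Fourier coefficients vanish in the limit, which proves (b).

*(c)* The phases attracted to $\theta^+(\psi_*)$ form an open set. On any compact subset of it, a single $j$ brings $\Gamma(t+j)$ well inside the ball used in the proof of Theorem 3.1. Apply (a), (b) and that proof, and let the compact subset increase. ■

### A.5 Genericity

**Proof of Theorem 5.1.** Choose $A$ with $\mathsf P(|y|>A)<\min(\psi_0/4,1-\psi_1)$. Then $c\le|\mu|+A$ and $|T(\mu,\psi)|\le|\mu|/2+2A$. So the fixed points lie in a compact set, locally uniformly in the density.

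Call a fixed point with $\psi\in[\psi_0,\psi_1]$ *critical* if $\partial_\mu T=1$. Consider the following conditions.

1. Every critical point has $\partial_\psi T\ne0$, $\partial_\mu^2T\ne0$ and $\psi\ne\psi_0,\psi_1$.
2. Different critical points have different values of $\psi$.

*The conditions are open.* Under condition 1, the system $(T-\mu,\partial_\mu T-1)=0$ has a non-singular Jacobian at each solution. The critical points are therefore finite in number and move continuously with the density. By compactness no others appear under a small perturbation.

*The conditions are dense.* Perturb $\mathsf f$ to $\mathsf f+\sum_{j=1}^J\alpha_j\phi_j$, where the $\phi_j$ are smooth, compactly supported and integrate to zero. For a window $(\mu,c)$, consider the six numbers
$$\psi=\int_B\mathsf f,\qquad\int_B(y-\mu)\mathsf f,\qquad \mathsf f_\pm,\qquad \mathsf f'(\mu\pm c).$$
They can be varied independently by such perturbations. By compactness, finitely many $\phi_j$ achieve this for all relevant windows.

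By (2.3), a window is critical when $\int_B(y-\mu)\mathsf f=0$ and $2c\bar{\mathsf f}=\psi$. A failure of condition 1 adds one of the equations $\mathsf f_+=\mathsf f_-$, $\partial_\mu^2T=0$, $\psi=\psi_0$ or $\psi=\psi_1$. Here $\partial_\mu^2T$ is affine in $\mathsf f'(\mu+c)$, with coefficient $c\bar{\mathsf f}^3/(\psi\mathsf f_+^3)>0$.

Each system of three equations therefore has rank three in $\alpha$. Its solutions $(\mu,c,\alpha)$ form a manifold of dimension $J-1$, whose projection on $\alpha$ is a null set. So condition 1 is dense.

Next, take a perturbation $\phi$ that vanishes near the edges of the critical windows. It changes the value of $\psi$ at a critical point at the rate
$$\int_B\{1-(y-\mu)/\zeta\}\phi(y)\,dy .$$
These linear functionals differ for different windows. A small perturbation therefore separates the values and gives condition 2.

*The conditions imply regularity.* By (2.3), $T$ is strictly increasing in $\mu$. An orbit from a point that is not fixed is thus monotone. It converges to the nearest fixed point in its direction of motion, where $\partial_\mu T\le1$. At $\psi_0$ no fixed point is critical, so there are finitely many, and Assumption B holds for every other starting value.

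A stable branch continues until it accumulates at a critical point. Near that point the fixed points form a parabola, by condition 1. Since some of them have smaller $\psi$, the point is a fold and the branch converges to it. All its outgoing orbits converge to the next fixed point in the direction $v$, which is stable by condition 2. There are finitely many critical points, so the search is regular. ■
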